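# A (4/3 + ε)-approximation for edge-disjoint 4-hop bounded paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem MEDP(4) asks for a largest set of edge-disjoint paths with at most four edges between two given nodes s and t. Bley and Neto proved that it is APX-hard and approximated it within a factor of 2. Cygan's algorithm for set packing yields the factor 5/3 + ε. We give, for every fixed ε > 0, a deterministic polynomial time algorithm with ratio 4/3 + ε. It is a local search that values paths with fewer than four edges more highly than the others. If s and t have no common neighbor, a case that remains APX-hard, we obtain the ratio 5/4 + ε. Both results allow parallel edges. They also hold for digraphs, where the second one assumes that no (s,t)-path has exactly two arcs.

**Keywords:** length-bounded paths; edge-disjoint paths; approximation algorithms; local search

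## 1 Introduction

A connection in a communication network survives link failures if it has several routes with no link in common. These routes are useful only if they are short, since every hop adds delay. It is therefore natural to ask how many short disjoint routes a network offers between two of its nodes.

Let G be a graph with a source s and a sink t. We call a path *ℓ-bounded* if it has no more than ℓ edges. In the problem MEDP(ℓ), one has to find as many edge-disjoint ℓ-bounded (s,t)-paths as possible. A ρ-approximation algorithm runs in polynomial time and returns at least 1/ρ times the optimal number of paths.

The complexity of such problems was studied by Itai, Perl, and Shiloach [10] and by Bley [3]. For the related flow and cut problems, see Baier et al. [1]. MEDP(ℓ) is polynomially solvable for ℓ ≤ 3. Bley and Neto [4] showed that MEDP(4) is already APX-hard, using instances in which s and t have no common neighbor. They also gave a 2-approximation algorithm, which computes a flow in a layered digraph and keeps at least half of its paths.

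MEDP(4) is a special case of packing sets of size at most p = 4. For set packing, local search with exchanges of constant size has ratio p/2 + ε [9]. Cygan [7] obtained (p+1)/3 + ε with exchanges of logarithmic size; see also Fürer and Yu [8]. Recent work [15,16] lowers the leading coefficient to 1/4 for large p. To our knowledge, the ratio 5/3 + ε that follows from [7] is the best one previously available for MEDP(4). In a simple graph where s and t have no common neighbor, at most three edges of each path matter, so [7] gives 4/3 + ε in that case.

**Table 1.** Earlier and new (bold) approximation ratios for MEDP(4), for fixed ε > 0.

| Instances | Bley and Neto [4] | Via set packing [7] | This paper |
|---|---|---|---|
| all graphs | 2 | 5/3 + ε | **4/3 + ε** |
| s, t without common neighbor | 2 | 4/3 + ε (simple graphs) | **5/4 + ε** |

In Section 2, we approximate MEDP(4) within 4/3 + ε in arbitrary graphs. In Section 3, we reach 5/4 + ε when s and t have no common neighbor. Table 1 compares these results with the earlier ones.

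Several ingredients come from earlier work. The uncrossing of paths that use an edge in opposite directions, the chain structure of the remaining conflicts, and the shortcut through a shared edge all appear in [4, Lemma 1]. Local search with a modified objective is known as non-oblivious local search [11] and has been applied to packing and covering in [2,13]. Cutting an exchange graph into small pieces is a common way to analyze local search; see [6]. Section 3 uses the standard analysis of projected gradient steps [14]. It calls an approximation algorithm with changing weights, in the spirit of [5].

## 2 Edge-Disjoint 4-Bounded Paths in General Graphs

We begin by passing to digraphs. Edges between s and t can be added to any solution, so we set them aside. We replace every other edge by two opposite arcs and delete all loops, arcs entering s, and arcs leaving t. A directed input is cleaned up in the same way.

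Edge-disjoint paths clearly give arc-disjoint paths. Conversely, suppose that two members P and Q of a set of arc-disjoint 4-bounded paths use the opposite arcs (u,v) and (v,u) of one edge. Then u,v ∉ {s,t}, so each of the subpaths P[s,u], P[v,t], Q[s,v], Q[u,t] has at most two arcs. We replace P and Q by paths contained in the walks P[s,u]Q[u,t] and Q[s,v]P[v,t]. This lowers the total number of arcs, so repeating it yields the same number of edge-disjoint 4-bounded paths.

From now on, G is such a digraph with m arcs, possibly parallel. A *path* is a simple 4-bounded (s,t)-path, and a *packing* is a set of arc-disjoint paths. The first arc σ(P) and the last arc τ(P) of a path P are its *terminal* arcs, and the other arcs are *inner*. A path is *long* if it has four arcs and *short* otherwise. The second arc of a long path is its *early* arc, and the third is its *late* arc.

For packings 𝒜 and ℱ, let 𝒜(ℱ) be the set of paths in 𝒜 that share an arc with some path in ℱ. Given path weights w, we call 𝒜 *q-stable* if w(ℱ) ≤ w(𝒜(ℱ)) for every packing ℱ with |ℱ| ≤ q. Our algorithm has an integer parameter r ≥ 2.

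> **SHORTSWAP**
> 1. Give weight w(P) = 4 to every short path and w(P) = 3 to every long path.
> 2. Set q := 2(1 + 4r²)^r and 𝒜 := ∅.
> 3. While some packing ℱ with |ℱ| ≤ q satisfies w(ℱ) > w(𝒜(ℱ)), replace 𝒜 by (𝒜 ∖ 𝒜(ℱ)) ∪ ℱ.
> 4. Return 𝒜.

The weight of 𝒜 increases at most 4m times, so the running time is m^{O(q)}. The output 𝒜 is q-stable.

Let 𝒪 be a maximum packing and k = |𝒪|. We will organize the paths of 𝒪 into gadgets, each of which offers new paths when certain paths of 𝒜 are removed. We then construct small sets that cover each path of 𝒜 twice, and add up the stability inequalities for these sets.

We first align 𝒪 with 𝒜. Fix a node u and consider the pairs A ∈ 𝒜, O ∈ 𝒪 whose second arcs are the same inner arc leaving u. The assignments σ(O) ↦ σ(A) extend to a permutation of the parallel arcs from s to u, which we apply to 𝒪. We do this for every u, and likewise for the last arcs. Afterwards, the following holds for all A ∈ 𝒜 and O ∈ 𝒪.

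(∗) If an inner arc is the second arc of both A and O, then σ(A) = σ(O). If it is the second-to-last arc of both, then τ(A) = τ(O).

Let P and Q be long paths, one from 𝒜 and one from 𝒪. We write P → Q if the late arc e of P is the early arc of Q, and say that P and Q *cross* at e. Our exchanges use the paths of 𝒪 and three kinds of short paths, and we call all of these *candidates*.

- If P → Q at e, then σ(Q), e, τ(P) form a path, the *shortcut* of this crossing.
- If O → A → O′ with A = (s,x,y,z,t) ∈ 𝒜, then σ(O′) leads from s to y and τ(O) leads from y to t. These two arcs form the *link* of A. Either arc determines A, so distinct links are disjoint.
- Let e be an inner arc of a long path O ∈ 𝒪 at which there is no crossing. A *stub* is a path of three arcs that contains such an arc e and the terminal arc of O next to e.

**Lemma 1.** *Two candidates that share an arc share a terminal arc. If a candidate C shares an arc with A ∈ 𝒜, then C and A share a terminal arc, or C belongs to 𝒪 and crosses A.*

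*Proof.* Every inner arc e of a candidate lies on a unique path O ∈ 𝒪. If O is short, no other candidate contains e. If O is long, every candidate through e contains the terminal arc of O next to e. This proves the first claim.

Now let e be an inner arc of both C and A. If O and A cross at e, then C is O or the shortcut at e, and the shortcut has a terminal arc of A. Otherwise, e is the second arc of both O and A, or the second-to-last arc of both. By (∗), they share the corresponding terminal arc. This arc also lies on C, which is O or a stub. ∎

Each path has at most one successor and at most one predecessor under →. The nontrivial components of this relation, called *chains*, are thus directed paths or cycles that alternate between 𝒜 and 𝒪. There is no cycle P → Q → P, since for P = (s,x,y,z,t) it would force x = z. A chain with two members is *simple*. A chain with three members is *𝒜-centered* or *𝒪-centered*, according to its middle member.

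Let S be a simple chain with members A_S ∈ 𝒜 and O_S ∈ 𝒪 and shortcut H_S. One terminal arc of H_S lies on O_S, and we denote it by i_S. The other one lies on A_S, and we denote it by f_S. Let o_S be the terminal arc of O_S other than i_S.

Write S ⇒ S′ if f_S = i_{S′}. This relation on the simple chains has in- and out-degrees at most one. Its cycles are even, because S ⇒ S′ implies that exactly one of i_S and i_{S′} leaves s. We pair off consecutive members of each component, starting with the first member if the component is a path. A chain S that remains *unpaired* has no successor, so f_S ≠ i_{S′} for every simple chain S′.

We now define three types of *gadgets*: connectors, singles, and doubles. Each gadget *owns* some terminal arcs of 𝒪. A connector owns two arcs and has a value in {1,3,4}. A connector *on* a candidate owns the terminal arcs of that candidate.

1. For each O ∈ 𝒪 without crossings, create a connector of value 3 on O. For each 𝒪-centered chain A → O → A′, create a connector of value 1 on O.
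2. For each chosen pair S ⇒ S′, create a connector of value 4 on H_S. It owns i_S and i_{S′}.
3. For each link T that contains f_S for some unpaired S, choose one such S and say that S *splits* T. The middle node of O_S is also the middle node of T. Hence the six arcs of O_S and T can be regrouped into H_S and a stub. Create a connector of value 4 on H_S and a connector of value 3 on this stub.
4. Each unpaired simple chain S that splits no link becomes a *single*. It owns i_S and o_S.
5. Each 𝒜-centered chain O → A → O′ whose link is not split becomes a *double*. It owns the arcs i = τ(O) and i′ = σ(O′) of the link, as well as o = σ(O) and o′ = τ(O′).
6. Create a connector of value 4 on every other link that is not split.

No arc is owned twice. The purpose of rules 2 and 3 is to ensure the following property.

(∗∗) If S is a single, then f_S is not owned by a connector of value 4. Nor is it the arc i_{S′} of a single or one of the arcs i, i′ of a double.

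Indeed, each arc excluded here has the form i_{S′}, or the form f_{S′} with S′ ≠ S, or lies on a link that is not split. The arc f_S is not of the first form, because S is unpaired. It is not of the second, because A_S and A_{S′} are disjoint. Finally, rule 3 splits any link that contains f_S.

The *target* of a connector is twice its value. The target of a single is 4, and that of a double is 10. Let L be the number of long paths in 𝒜.

**Lemma 2.** *The targets of all gadgets sum to at least 6k − 2L.*

*Proof.* A path of 𝒪 without crossings contributes 6. We distribute the other targets so that a chain with j paths from 𝒪 and a paths from 𝒜 receives at least 6j − 2a. This suffices, since all members of chains are long.

In rule 2, we give 4 to each of S and S′. In rule 3, the targets sum to 14, and we give 4 to S and 10 to the chain of T. Every other target goes to the chain from which its gadget arose.

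A simple chain then receives 4, an 𝒪-centered chain receives 2, and an 𝒜-centered chain receives 10, as required. Any other chain has at least four members, so j ≥ 2 and a ≥ j − 1. It has at least j − 1 links and receives at least 8 for each. If j = 2, then a ≥ 2 and 8 ≥ 6j − 2a. If j ≥ 3, then 8(j − 1) ≥ 4j + 2 ≥ 6j − 2a. ∎

A *block* is either a path A ∈ 𝒜, with weight w(A), or a terminal arc of 𝒪 not used by 𝒜, with weight 0. Every terminal arc a of 𝒪 lies in a unique block b(a).

Let Z be a set of blocks. A bracket such as [a,a′,A] equals 1 if all the corresponding blocks, here b(a), b(a′), and A, belong to Z, and 0 otherwise. These blocks need not be distinct. We define the *offer* of a gadget to Z as

- v·[a,a′] for a connector of value v that owns a and a′,
- [i_S] + 2[i_S,o_S,A_S] for a single S,
- 5[i,i′] − [i,i′,A] + 2[i,i′,o,o′,A] for a double O → A → O′.

All offers are non-negative. Let ψ(Z) be their sum.

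**Lemma 3.** *If |Z| ≤ q/2, then ψ(Z) ≤ w(Z).*

*Proof.* Each gadget with a positive offer selects one or two candidates. It may also *evict* a path of 𝒜 ∖ Z that belongs to its chain. We credit 4 for a selected shortcut or link and 3 for a selected stub or path of 𝒪, and we subtract 3 for each eviction. The selection is as follows.

- A connector of value 3 or 4 selects its candidate.
- A connector of value 1, with chain A → O → A′, selects O if A, A′ ∈ Z. Otherwise it evicts one of A, A′ that is not in Z and selects the shortcut of that path and O. Its net credit is 3 or 1.
- A double with A ∉ Z evicts A and selects both of its shortcuts, for a net credit of 5. If A ∈ Z, it selects O and O′ when [o,o′] = 1, and the link of A otherwise. Its credit is then 6 or 4.
- A single S selects O_S if [i_S,o_S,A_S] = 1, for a credit of 3. Otherwise its offer is 1 and it selects H_S. In this case, if A_S ∉ Z, it evicts A_S and has net credit 1. If A_S ∈ Z, it has credit 4 and we call it *intruding*.

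The net credit of every gadget is at least its offer, and an intruding single has a surplus of 3.

Each terminal arc of a selected path is used in one of two ways:

(α) it is owned by the selecting gadget and its block is in Z;

(β) it lies on the path evicted by that gadget, or the gadget is an intruding single S and the arc is f_S.

No arc is used twice in way (α), since ownership is unique. No arc is used twice in way (β), since different chains contain different paths of 𝒜. An arc of an evicted path cannot be used in way (α), since its block is not in Z.

Thus, if a terminal arc is used twice, it is the arc f_S of an intruding single, and a second path C uses it in way (α). By (∗∗), either C has credit 3, or C is a shortcut selected by a connector of value 1. We discard C, and in the latter case we also cancel the corresponding eviction. The loss is at most 3, and the surplus of S pays for it.

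By Lemma 1, the remaining paths form a packing ℱ. Each of them uses an arc in way (α), and a block has at most two terminal arcs. So |ℱ| ≤ 2|Z| ≤ q.

A path of 𝒪 was selected only if all paths that it crosses are in Z. Hence Lemma 1 also shows that every path of 𝒜(ℱ) is in Z or is evicted. Evicted paths are long and have weight 3. If there are j of them, then the stability of 𝒜 gives

ψ(Z) ≤ w(ℱ) − 3j ≤ w(𝒜(ℱ)) − 3j ≤ w(Z). ∎

To find suitable sets Z, we use a standard argument for partitioning trees. Loops and pairs of parallel edges count as cycles.

**Lemma 4.** *Let Γ be a multigraph with n nodes and degrees at most 4, in which every component has at most one cycle. Suppose that its edges are divided into old and new ones, and that the components formed by the old edges have at most K nodes. Then, for every integer M ≥ 1, one can delete at most n/M new edges so that all components have at most K(1 + 4M) nodes.*

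*Proof.* Contract each old component to a node whose weight is its size. The resulting nodes have weight at most K and degree at most 4K, and every component still has at most one cycle. Call a connected subgraph heavy if its weight exceeds K(1 + 4M). In each heavy component that has a cycle, delete one edge of the cycle.

A heavy tree has an edge with weight at least M on both sides. Otherwise, we could direct every edge away from a side of weight less than M, and a sink would show that the total weight is at most K + 4KM. We delete such edges until no heavy tree is left. If a heavy component ends up as j trees, then it has lost at most j edges, and each of these trees has weight at least M. ∎

**Lemma 5.** *There is a list 𝒵 of sets of at most q/2 blocks each, such that every block occurs in exactly two entries and*

Σ_{Z∈𝒵} ψ(Z) ≥ 6k − 2L − 70k/r.

*Proof.* Give each block two *tokens*. There are n ≤ 2(|𝒜| + 2k) ≤ 6k tokens. To each terminal arc a of 𝒪, assign a token a¹ of b(a), so that different arcs get different tokens. Let a² be the other token of b(a).

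We build a multigraph on the tokens from edges of three kinds.

- A connector that owns a and a′ has an edge from a¹ to a′² and an edge from a′¹ to a². A double has the same two edges for its arcs i and i′.
- A single S has edges from i_S¹ and from o_S¹ to one fixed token of A_S.
- A double may be *served*, at most once. This adds edges from o¹ and from o′¹ to a common token of its path A.

Every token is the tail of at most one edge and the head of at most three. So, with directions ignored, the degrees are at most 4 and every component has at most one cycle.

We proceed in rounds. At the end of each round, we apply Lemma 4 with M = r², treating only the edges of that round as new. In particular, a component present at the end of a round is never broken up later.

The first round inserts all edges of the first two kinds. After a round, a double is *pending* if it has not been served and some component contains a token of each of b(i), b(i′), and A. If at most k/r doubles are pending, we stop. Otherwise, the next round serves every pending double, using a token of A in such a component.

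There are at most k/2 doubles, so there are at most 1 + r/2 ≤ r rounds. The final components therefore have at most (1 + 4r²)^r = q/2 tokens, and at most rn/M ≤ 6k/r edges are deleted in total. Call a gadget *spoiled* if one of its edges was deleted or if it is pending at the end. At most 7k/r gadgets are spoiled.

For each final component, we put two sets into 𝒵. The first consists of the blocks with at least one token in the component, and the second of the blocks with both tokens in it. Every block then occurs in exactly two entries. Let N(·) denote the sum of the bracket [·] over all Z ∈ 𝒵. We show that the offers of an unspoiled gadget sum to at least its target.

For a connector, the tokens a¹ and a′² lie in one component, and so do a² and a′¹. Hence b(a) and b(a′) occur in the same entries, and N(a,a′) = 2.

For a single, N(i_S) = 2, and its two edges ensure that N(i_S,o_S,A_S) ≥ 1. Its offers sum to at least 4.

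For a double, N(i,i′) = 2 as for a connector, so its offers sum to

10 − N(i,i′,A) + 2N(i,i′,o,o′,A).

If the double was never served, then N(i,i′,A) = 0, because it is not pending. If it was served, then N(i,i′,o,o′,A) ≥ 1, while N(i,i′,A) ≤ 2. In both cases the sum is at least 10.

Offers are non-negative and targets are at most 10, so the claim follows from Lemma 2. ∎

**Theorem 6.** *SHORTSWAP returns at least (3/4 − 9/r)k paths. Consequently, for every fixed ε > 0, MEDP(4) has a deterministic (4/3 + ε)-approximation algorithm in directed and undirected graphs, with parallel edges allowed.*

*Proof.* We have w(𝒜) = 4|𝒜| − L. By Lemmas 3 and 5,

6k − 2L − 70k/r ≤ Σ_{Z∈𝒵} w(Z) = 2w(𝒜) = 8|𝒜| − 2L.

This gives the first claim. The second follows with a suitable r = O(1/ε). ∎

The constant 4/3 is tight for SHORTSWAP. Consider the digraph formed by the three short paths (s,u_j,v_j,t), j = 1,2,3, and the four long paths (s,u_{j−1},x_j,v_j,t), j = 1,…,4. The long paths are its only packing of size 4. So the short paths form a packing of the maximum weight 12, which is q-stable for every q.

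## 3 Source and Sink Without a Common Neighbor

In this section we assume that no path has exactly two arcs. For an undirected input, this means that s and t have no common neighbor.

Call an inner arc (u,v) *ambiguous* if G has an arc from s to u and an arc from v to t. Crossings occur only at ambiguous arcs. If both inner arcs of a path (s,x,y,z,t) were ambiguous, then (s,y,t) would be a path. So every path has at most one ambiguous arc and takes part in at most one crossing.

Each ambiguous arc has an early *slot* and a late *slot*. For a slot λ, let λ′ be the other slot of the same arc. A long path with an ambiguous arc *occupies* the slot given by the position of that arc. Other paths occupy no slot.

Our second algorithm maintains an estimate y of the slots occupied by an optimal packing. It lowers the weight of paths that disagree with this estimate. Whenever local search returns a small packing, the slots of that packing show how to correct y.

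We may assume that k is known, since we can try all values from 1 to m and keep the best result. Let Y be the set of non-negative vectors y, indexed by the slots, such that Σ_λ y_λ ≤ k and y_λ + y_{λ′} ≤ 1 for all λ. For y ∈ Y, define

c_λ = (4 − 2y_{λ′}) / (4 − y_λ y_{λ′})  and  d_λ = 1 − c_λ.

A direct computation shows that 1/2 ≤ c_λ ≤ 1 and

d_λ = c_{λ′} y_{λ′} / 2.  (1)

> **SLOTSWAP**
> 1. Set y := 0 and perform Steps 2 to 4 exactly r² times.
> 2. Give every path that occupies a slot λ the weight c_λ, rounded down to a multiple of 1/r. Give weight 1 to all other paths.
> 3. Compute a (2 + 8r)-stable packing 𝒜 for these weights w by local search.
> 4. Set g_λ := c_λ/2 if a path of 𝒜 occupies λ′, and g_λ := 0 otherwise. Replace y by the Euclidean projection of y + (d + g)/r onto Y.
> 5. Return the largest packing found.

Step 3 needs at most rm exchanges. The projection is a convex quadratic program with rational data and can be computed exactly in polynomial time [12]. For fixed r there is a constant number of iterations, so the whole algorithm is polynomial.

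Fix a maximum packing 𝒪, and let y* ∈ Y be the incidence vector of the slots that it occupies. In each iteration we align 𝒪 with 𝒜 so that (∗) holds. This changes neither y* nor the weights of the paths in 𝒪. Let 𝒪_× be the set of paths in 𝒪 that cross a path of 𝒜.

**Lemma 7.** *In every iteration, w(𝒪) − w(𝒪_×)/2 ≤ w(𝒜) + 6k/r.*

*Proof.* Define blocks and tokens as in Section 2, now with the weights of Step 2. Consider a path O ∈ 𝒪 with terminal arcs a and a′. If O ∉ 𝒪_×, insert edges from a¹ to a′² and from a′¹ to a². If O crosses A, insert edges from a¹ and from a′¹ to one fixed token of A.

Each A is crossed at most once. So, as before, every token is the tail of at most one edge and the head of at most three. Lemma 4 with K = 1 and M = r deletes at most 6k/r edges and leaves components with at most 1 + 4r tokens. Form the list 𝒵 from these components as in Lemma 5.

For Z ∈ 𝒵, let ℱ_Z consist of the paths O ∈ 𝒪 such that Z contains the blocks of both terminal arcs of O and the path crossed by O, if there is one. Then |ℱ_Z| ≤ 2|Z| ≤ 2 + 8r, and 𝒜(ℱ_Z) ⊆ Z by Lemma 1. Hence w(ℱ_Z) ≤ w(Z).

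A path of 𝒪 whose edges were not deleted lies in two of the sets ℱ_Z if it is not in 𝒪_×, and in at least one otherwise. All weights are at most 1, so summing over 𝒵 gives

2w(𝒪) − w(𝒪_×) − 12k/r ≤ 2w(𝒜). ∎

**Theorem 8.** *If no (s,t)-path has exactly two arcs, then SLOTSWAP returns at least (4/5 − 8/r)k paths. Consequently, for every fixed ε > 0, MEDP(4) has a deterministic (5/4 + ε)-approximation algorithm on such digraphs and on undirected graphs in which s and t have no common neighbor, with parallel edges allowed.*

*Proof.* Consider one iteration. By the definition of the weights and by (1),

w(𝒪) ≥ k − d·y* − k/r,  w(𝒪_×)/2 ≤ g·y*,  w(𝒜) ≤ |𝒜| − g·y.

With h = d + g, Lemma 7 therefore yields

|𝒜| ≥ k − d·y − h·(y* − y) − 7k/r.  (2)

To bound d·y, consider the two slots λ, λ′ of one arc. Put z = y_λ + y_{λ′} ≤ 1 and π = y_λ y_{λ′} ≤ z²/4. By (1), these slots contribute

π(c_λ + c_{λ′})/2 = π(4 − z)/(4 − π) ≤ z²/(4 + z) ≤ z/5.

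Thus d·y ≤ k/5. Moreover, ‖d‖² ≤ Σ_λ y_λ²/4 ≤ k/4 and ‖g‖² ≤ |𝒜|/4 ≤ k/4, so ‖h‖² ≤ k.

Suppose that |𝒜| < (4/5 − 8/r)k. Then (2) gives h·(y* − y) > k/r, and hence

‖y + h/r − y*‖² = ‖y − y*‖² − (2/r) h·(y* − y) + ‖h‖²/r² < ‖y − y*‖² − k/r².

Projecting onto the convex set Y does not increase the distance to y*. Initially, the squared distance is ‖y*‖² ≤ k, so it cannot drop by more than k/r² in each of the r² iterations. Some iteration therefore finds a packing of the claimed size. ∎

## 4 Conclusion

For every fixed ε > 0, MEDP(4) can be approximated within 4/3 + ε in general, and within 5/4 + ε if s and t have no common neighbor. The exchanges of SHORTSWAP have size 2^{O(ε⁻¹ log ε⁻¹)}, and we do not know whether a size polynomial in 1/ε suffices. It is also open whether the adaptive weights of Section 3 can bring the ratio below 4/3 in all graphs. By [4], there is no approximation scheme for either class of instances unless P = NP, but the exact thresholds are unknown.
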